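\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CMMD}{\mathrm{CMMD}}
\newcommand{\IMMD}{\mathrm{IMMD}}
\newcommand{\HSIC}{\mathrm{HSIC}}
\newcommand{\Lpop}{\mathcal{L}}
\newcommand{\Lc}{\mathcal{L}_{Contr}}

\title{Contrastive Learning and Domain Adaptation:\\ A Short Proof by Variance Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the relation, due to Quintana et al., between the NT-Xent and Supervised Contrastive losses and the Class-wise Maximum Mean Discrepancy (CMMD). The parallelogram law produces the CMMD, and one comparison of variances controls the rest of the loss. The resulting formula holds at every temperature, with explicit bounds on the errors that the original statement leaves inside an approximation sign. The same comparison gives the companion bound on class-separability, with a better constant and without its variance error term.
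\end{abstract}

\section{Introduction}

A representation that is to be used on two domains should place each class in the same location in both, while keeping distinct classes apart. Domain Adaptation (DA) methods often pursue the first goal by penalizing a dissimilarity measure such as the CMMD. Contrastive Learning (CL) has no such penalty, yet \citet{quintana} showed that the CMMD appears in the high-temperature expansion of the usual contrastive losses. This is their main theoretical result (their Lemma 2.4).

Their derivation takes several pages. It substitutes a Taylor expansion of the exponential into one of the logarithm and follows the nested remainders. It then matches the outcome with a kernel expansion of the CMMD, obtained from a lemma on mixtures. We show that these steps can be avoided by working with class means and treating $\log \E \exp$ as a single function.

\subsection{Related work}

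\paragraph{Domain Adaptation.} The only earlier proof of the CMMD relation that we know is the one of \citet{quintana}. Its double expansion appears in \citet{li}, who connect the InfoNCE loss to the Hilbert--Schmidt Independence Criterion (HSIC). The class-separability bound of \citet[Lemma 2.5]{quintana} is deduced from Theorem B.1 of \citet{li}. No result of either paper is assumed here.

\paragraph{Contrastive Learning.} The losses are those of \citet{chen} and \citet{khosla}. Analyzing same-class positive pairs through class means goes back at least to \citet{saunshi}, and the large-batch limit to \citet{wangisola}. Our finite-batch estimate follows the Monte Carlo argument found there and in \citet{chaos}. For independent, identically distributed negatives, \citet{whiteley} obtains a faster rate for the expected loss.

\paragraph{Variance comparison.} The scalar inequality that we use (Lemma~\ref{lem:var}) is known: it is a special case of \citet[Proposition 1]{bach}, where it comes from a bound on third derivatives. We prove it by the bounded-perturbation argument associated with \citet{holley}. The required bound on the softmax density is also noted by \citet{whiteley}. Our contribution is to reduce both results of Quintana et al.\ to this elementary comparison.

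\subsection{Main contributions}

\begin{itemize}
\item We prove the CMMD relation with no nested expansion, kernel expansion or mixture lemma, at all temperatures and with explicit errors (Lemma~\ref{lem:main}).
\item We deduce the class-separability bound in a few more lines, without a kernel on the labels or the theorem of Li et al.\ (Lemma~\ref{lem:sep}).
\item We show that the cubic term discarded in the original approximation must be kept in an exact statement (Section~\ref{sec:example}).
\end{itemize}

\section{Contrastive losses and dissimilarity measures}

Two equiprobable domains $d\in\{0,1\}$ share a finite label set $\mathcal Y$ and a label distribution $\pi^{\mathcal Y}$. Instances of class $c$ have law $\pi_{d,c}$ in domain $d$, and hence law $\pi_c=\frac12(\pi_{0,c}+\pi_{1,c})$ in the mixture. Let $(X,Y)$ and $(X',Y')$ be independent draws from the mixture.

The feature map $\phi:\mathcal X\to\mathbb R^m$ defines the kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$. We assume $|k|\le\kappa$; for normalized features, $\kappa=1$. The means of $\phi$ under $\pi_{d,c}$ and $\pi_c$ are written $\mu_{d,c}$ and $\mu_c$, and $\mu=\E\phi(X)$. For a temperature $\tau>0$, put
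\[
r=\frac{2\kappa}{\tau},\qquad
g(u)=\int_0^1(1-s)e^{us}\,ds=\frac{e^u-1-u}{u^2}.
\]
The function $g$ is positive and increasing, with $g(0)=\frac12$.

\subsection{Contrastive Learning}

\begin{definition}[Contrastive losses]
Split a labeled batch $(x_i,y_i)_{i\le n}$ into groups, each with a single label and at least two members. Let $\mathcal P(i)$ consist of the other members of the group of $i$. Then
\begin{equation}\label{eq:batch}
\Lc=\frac1n\sum_{i=1}^n\Bigg[\log\sum_{l\ne i}e^{k(x_i,x_l)/\tau}
-\frac1{|\mathcal P(i)|}\sum_{j\in\mathcal P(i)}\frac{k(x_i,x_j)}{\tau}\Bigg].
\end{equation}
This is the NT-Xent loss when the groups are pairs, and the Supervised Contrastive loss when they are whole classes.
\end{definition}

\begin{definition}[Large-batch loss]
Given $Y$, let $X^+\sim\pi_Y$ be independent of $X$. The large-batch form of both losses is
\begin{equation}\label{eq:pop}
\Lpop=\E_X\log\E_{X'}e^{k(X,X')/\tau}-\frac1\tau\E k(X,X^+)+\log(n-1).
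\end{equation}
\end{definition}

This law for the positive pairs is the one used for both losses by \citet[Lemma E.4]{quintana}. Their argument begins by replacing $\Lc$ with $\Lpop$ for large $n$, and we also state the results for $\Lpop$. Lemma~\ref{lem:batch} justifies the replacement and bounds its error, so the results carry over to $\Lc$.

\subsection{Contrastive Learning and Domain Adaptation}

\begin{definition}[CMMD]
The class-wise discrepancy between the domains is given by $\CMMD^2=\E\|\mu_{0,Y}-\mu_{1,Y}\|^2$.
\end{definition}

With $V(x)=\Var_{X'}k(x,X')$, the other terms in the relation are
\[
A=\E k(X,X'),\qquad
B=\E_Y\sum_{d=0}^1\E_{X_1,X_2\sim\pi_{d,Y}}k(X_1,X_2),\qquad
C=\E V(X),
\]
where $X_1,X_2$ are drawn independently. To describe the error, let
\[
W=\frac{k(X,X')-\E_{X'}k(X,X')}{\tau},\qquad
T=\E\Big[e^W-1-W-\tfrac12W^2\Big].
\]
The main result is the following (proof in Appendix~\ref{app:main}).

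\begin{lemma}\label{lem:main}
For every $\tau>0$,
\begin{equation}\label{eq:main}
\tau\Lpop=\frac14\CMMD^2+A-\frac B2+\frac{C}{2\tau}+\tau\big(R+\log(n-1)\big),
\end{equation}
where the remainder satisfies both
\begin{equation}\label{eq:rem}
|R|\le\frac{\kappa e^r}{3}\,\frac{C}{\tau^3}
\qquad\text{and}\qquad
0\le T-R\le g(r)^3\,\frac{\E[V(X)^2]}{\tau^4}.
\end{equation}
\end{lemma}

At high temperature, $e^r\to1$ and $g(r)^3\to\frac18$. The second bound then reads $R=T+\mathcal O(\E[V(X)^2]/\tau^4)$, which is Lemma 2.4 of \citet{quintana} with its approximation sign made explicit. That sign covers two omissions in their proof: the batch error $\Lc-\Lpop$, and the tail $T$ of the exponential series. The first bound controls the whole remainder, including $T$.

In their printed statement, the last two terms lack the factor $\tau$. This is a slip in the final multiplication by $\tau$; the last display of their Appendix C has the same scaling as Equation~\eqref{eq:main}.

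\subsection{Contrastive Learning and class-separability}

\begin{definition}[IMMD and HSIC]
The Inter-class MMD is given by $\IMMD^2=\E\|\mu_Y-\mu_{Y'}\|^2$. If $\Sigma$ is the covariance matrix of $\phi(X)$, then $\HSIC(X,X)=\operatorname{tr}\Sigma^2$.
\end{definition}

The next lemma is proved in Appendix~\ref{app:sep}.

\begin{lemma}\label{lem:sep}
For every $\tau>0$,
\begin{equation}\label{eq:sep}
-\frac{1}{2\tau}\IMMD^2+\frac{g(-r)}{\tau^2}\HSIC(X,X)\le\Lpop-\log(n-1)\le\Lpop.
\end{equation}
\end{lemma}

The labels may be classes or, in the self-supervised case, instance identities. Lemma 2.5 of \citet{quintana} has a further term $\mathcal O(\Var k(X,X'))$, and its HSIC coefficient $\gamma$ solves $M=(1+\sqrt{1-4\gamma})/(2\gamma)$ with $M=\max\{2,2\kappa\}$. Thus $\gamma=(M-1)/M^2$. When the temperature is absorbed in the kernel, as in \citet{li}, we have $\tau=1$ and
\[
g(-r)\ge g(-M)=\gamma+e^{-M}/M^2.
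\]
So Equation~\eqref{eq:sep} has a larger coefficient and needs no variance term. For any other fixed $\tau$, the difference of coefficients is covered by their error term, since $\HSIC(X,X)\le C\le\Var k(X,X')$.

\section{Illustration of Lemma~\ref{lem:main}}\label{sec:example}

Take one class, two identical domains, and $\phi(X)\in\{-1,1\}$ with mean $a\in(0,1)$. Then $\kappa=1$ and $V\equiv C=1-a^2$.

\paragraph{Size of the remainder.} With $t=1/\tau$, the first term of Equation~\eqref{eq:pop} is
\[
\E\log\big(\cosh t+a\phi(X)\sinh t\big)=a^2t+\tfrac12Ct^2-\tfrac13a^2Ct^3+\mathcal O(t^4),
\]
and the second is $-a^2t$. Hence $R=-a^2C/(3\tau^3)+\mathcal O(\tau^{-4})$. An equality with $R=\mathcal O(\E[V(X)^2]/\tau^4)$ alone would therefore be false. Letting $a\to1$ shows that the constant $\frac13$ in Equation~\eqref{eq:rem} is optimal.

\paragraph{Law of the positive pairs.} If $X^+$ is generated in another way, for instance by augmenting $X$, the same proof gives Equation~\eqref{eq:main} with $\E\|\mu_Y\|^2-\E k(X,X^+)$ added on the right. For $X^+=X$ in the example, this term equals $1-a^2$ at every temperature. The original convention on positive pairs thus cannot simply be dropped.

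\section{Conclusions}

Up to an additive constant, the large-batch contrastive loss is a quadratic expression in the class means plus a term comparable to the variance of the similarities. Splitting each class mean by domain displays the CMMD, while comparing the class means with each other displays the IMMD. Both results of Quintana et al.\ follow from this one decomposition.

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

\begin{proof}
The expected inner product of independent vectors is the inner product of their means. Hence $A=\|\mu\|^2$ and $B=\E[\|\mu_{0,Y}\|^2+\|\mu_{1,Y}\|^2]$, and the parallelogram law gives
\begin{equation}\label{eq:par}
\E k(X,X^+)=\E\|\mu_Y\|^2=\E\Big\|\frac{\mu_{0,Y}+\mu_{1,Y}}2\Big\|^2=\frac B2-\frac14\CMMD^2.
\end{equation}
Set $\Lambda=\log\E_{X'}e^W$. The first term of Equation~\eqref{eq:pop} is $A/\tau+\E\Lambda$, so
\begin{equation}\label{eq:exact}
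\tau\Lpop=\frac14\CMMD^2+A-\frac B2+\tau\,\E\Lambda+\tau\log(n-1).
\end{equation}
This is Equation~\eqref{eq:main} with $R=\E\Lambda-C/(2\tau^2)$.

Given $X$, the variable $W$ is centered, has variance $V(X)/\tau^2$, and lies in an interval of length $r$. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:sandwich}
g(-r)\frac{V(X)}{\tau^2}\le\Lambda\le g(r)\frac{V(X)}{\tau^2}.
\end{equation}
Since $|g(\pm r)-\frac12|\le\int_0^1(1-s)\,rs\,e^r\,ds=re^r/6$, averaging over $X$ gives the first bound in Equation~\eqref{eq:rem}. For the second, $\E e^\Lambda=\E e^W=1+C/(2\tau^2)+T$, so
\[
T-R=\E[e^\Lambda-1-\Lambda]=\E[g(\Lambda)\Lambda^2].
\]
Here $0<g(\Lambda)\le g(r)$ because $W\le r$, and $\Lambda^2\le g(r)^2V(X)^2/\tau^4$ by Equation~\eqref{eq:sandwich}.
\end{proof}

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

\begin{proof}
By Equation~\eqref{eq:par}, the first three terms on the right of Equation~\eqref{eq:exact} sum to $\|\mu\|^2-\E\|\mu_Y\|^2=-\frac12\IMMD^2$. By Equation~\eqref{eq:sandwich}, $\E\Lambda\ge g(-r)C/\tau^2$. As in \citet{li}, it remains to compare $C$ with the HSIC:
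\[
C=\E[\phi(X)^\top\Sigma\,\phi(X)]=\operatorname{tr}\Sigma^2+\mu^\top\Sigma\mu\ge\HSIC(X,X).\qedhere
\]
\end{proof}

\section{Useful lemmas}

\begin{lemma}\label{lem:var}
If $W$ is a centered random variable with values in an interval of length $r$, then
\[
g(-r)\Var W\le\log\E e^W\le g(r)\Var W.
\]
\end{lemma}

\begin{proof}
Let $\psi(s)=\log\E e^{sW}$, which is smooth because $W$ is bounded. Its second derivative is the variance of $W$ under the density $p_s=e^{sW}/\E e^{sW}$:
\[
\psi''(s)=\min_{b\in\mathbb R}\E[p_s(W-b)^2].
\]
For $s\ge0$ we have $e^{-rs}\le p_s\le e^{rs}$, hence $e^{-rs}\Var W\le\psi''(s)\le e^{rs}\Var W$. As $\psi(0)=\psi'(0)=0$, we have $\psi(1)=\int_0^1(1-s)\psi''(s)\,ds$, and the claim follows.
\end{proof}

The last lemma quantifies the passage from $\Lc$ to $\Lpop$. Labels and groups are fixed; if they are random, condition on them. Let $\eta$ be the total variation distance between the label frequencies of the batch and $\pi^{\mathcal Y}$. It is zero for a stratified batch, and tends to zero almost surely for labels drawn independently from $\pi^{\mathcal Y}$, singly or pair by pair.

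\begin{lemma}\label{lem:batch}
If the instances $x_i\sim\pi_{y_i}$ are independent, then
\[
\E|\Lc-\Lpop|\le3(e^r-1)(n^{-1/2}+\eta).
\]
In particular, $\E|\tau\Lc-\tau\Lpop|\to0$ as $n\to\infty$ and $\eta\to0$, uniformly in $\tau\ge1$.
\end{lemma}

\begin{proof}
The positive-pair part of Equation~\eqref{eq:batch} is a weighted average of terms bounded by $r/2$ in absolute value. The terms containing a given index have total weight $2/n$, and terms with disjoint indices are independent. Its variance is therefore at most $(4/n)(r/2)^2=r^2/n$. Its mean, $\frac1{n\tau}\sum_i\|\mu_{y_i}\|^2$, is within $r\eta$ of $\E k(X,X^+)/\tau$. This part contributes an error of at most $r(n^{-1/2}+\eta)$.

For the logarithmic part, condition on $x_i$. Put $f=e^{k(x_i,\cdot)/\tau+r/2}$, with values in $[1,e^r]$, and $S=\frac1{n-1}\sum_{l\ne i}f(x_l)$. The standard deviation of $S$ is at most $(e^r-1)/(2\sqrt{n-1})\le(e^r-1)n^{-1/2}$. Removing one label moves the frequencies by at most $1/n$ in total variation, so the mean of $S$ is within $(e^r-1)(\eta+1/n)$ of $\E f(X')$. The logarithm is $1$-Lipschitz on $[1,\infty)$, so
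\[
\E|\log S-\log\E f(X')|\le(e^r-1)(2n^{-1/2}+\eta).
\]
Thus, up to this error, the logarithmic part equals $\log(n-1)+\frac1n\sum_i h(x_i)$, where $h(x)=\log\E_{X'}e^{k(x,X')/\tau}$.

Finally, $h$ takes values in $[-r/2,r/2]$, so $\frac1n\sum_ih(x_i)$ has standard deviation at most $r/(2\sqrt n)$ and mean within $r\eta$ of $\E h(X)$. We add the three errors, using $r\le e^r-1$ and keeping the unrounded estimates for $S$:
\[
\E|\Lc-\Lpop|\le(e^r-1)\Big(\frac{3}{2\sqrt n}+\frac1{2\sqrt{n-1}}+\frac1n+3\eta\Big).
\]
For $n\ge2$, each of the two middle terms is at most $1/\sqrt{2n}$, and $\frac32+\sqrt2<3$. This proves the bound. The uniformity follows because $\tau(e^{2\kappa/\tau}-1)$ is bounded for $\tau\ge1$.
\end{proof}

\end{document}
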